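# First-Passage Times and the Limits of Distributed State Estimation over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless links, consensus filters can approach the centralized Kalman–Bucy filter as closely as desired. This note studies what is lost when the links are white Gaussian channels with feedback and a large but finite signal-to-noise ratio (SNR). We consider linear time-varying systems with bounded coefficients, Lipschitz sensor models and an exponentially stable centralized filter. Protocols obey a conditional power limit, which covers all linear protocols with bounded input covariance and all amplitude-limited nonlinear ones. On every graph, the excess error covariance at node $i$ is, to first order, at least $\sum_j\tau_{ji}\mathbf P\mathbf C_j^\top\mathbf R_j^{-1}\mathbf C_j\mathbf P$. Here $\mathbf P$ is the centralized covariance and $\tau_{ji}$ is the mean first-passage percolation time from $j$ to $i$, with the SNRs as rates. On trees, a linear filter attains this bound at all nodes at once, uniformly in time. When a total SNR budget is divided among the links, we determine the optimal high-SNR loss on every connected graph up to a universal factor.

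## 1. Introduction

This note concerns a network of sensors that observe a continuous-time linear stochastic system. Each node estimates the state from its own measurements and the signals of its neighbors. The benchmark is the Kalman–Bucy filter [1] with access to all the measurements.

Consensus-based filters [2] are the usual approach. Battilotti et al. [3] recovered the centralized covariance for time-invariant systems as the consensus gain tends to infinity. Perez-Salesa, Aldana-López and Sagüés [4] addressed the linear time-varying (LTV) case through the ODEFTC algorithm. They remark that such performance is possible even in large networks because an ideal continuous-time link carries arbitrarily many messages. This raises the question studied here: when the links have finite capacity, what is the best attainable covariance, and which filter attains it?

Several works treat parts of this question.

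- Optimal transmission over a single Gaussian channel with feedback is classical [5, Ch. 16]. Liu et al. [6], [7] study two nodes joined by such a channel and characterize when the error stays bounded.
- For Gaussian networks, Li et al. [8] find the high-SNR decay exponent of the error for a plant without process or measurement noise.
- Domanovitz et al. [9] give a linear scheme for relaying one source along a line of Gaussian channels with feedback.
- Yang et al. [10] show that distortions accumulate when a sum is computed on a tree with block codes.
- For hypothesis testing with noiseless links and one hop per time step, Carpentiero et al. [11] obtain an optimal loss expressed through graph distances.

To our knowledge, the gap to the centralized Kalman–Bucy filter has not been determined for multi-hop Gaussian networks with feedback and several sensors.

We prove a lower bound on this gap for every graph and every protocol that obeys the conditional power limit of Definition 1. We then construct a filter that matches it on trees, to first order at high SNR (Theorem 1). Both results rest on one correspondence: for second moments, a link with SNR $\rho$ can imitate a perfect link that opens at Poisson times of rate $\rho$, and to first order it can do no better. On general graphs, the same filter on a suitable spanning tree is optimal within a universal factor under a total SNR budget (Theorem 2).

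The lower bound adapts the percolation method of Evans and Schulman [12] and Polyanskiy and Wu [13, Theorem 5] to conditional variances in continuous time. Xu and Raginsky [14] used related inequalities for static function computation. On each link, our filter uses the feedback encoder of [5], [9]. No result of [3] or [4] is used in the proofs.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\mathbf a\|_2=(\mathbb E\|\mathbf a\|^2)^{1/2}$ for a random vector. The symbol $\succeq$ is the semidefinite order and $\dagger$ is the pseudoinverse. For a set of nodes $U$, we put $U+k=U\cup\{k\}$ and, given weights $\alpha_j$, $\alpha(U)=\sum_{j\in U}\alpha_j$. Time arguments are omitted when clear.

### 2.2 Network and Protocols

The state $\mathbf x\in\mathbb R^n$ and the measurements of the $N\ge2$ nodes satisfy

$$d\mathbf x=\mathbf A(t)\mathbf x\,dt+d\mathbf w,\qquad d\mathbf y_j=\mathbf C_j(t)\mathbf x\,dt+d\mathbf v_j .$$

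The noises are independent Wiener processes with incremental covariances $\mathbf W(t)\succeq\mathbf 0$ and $\mathbf R_j(t)\succ\mathbf 0$. The initial state is Gaussian with mean $\mathbf x_0$ and is independent of them.

The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected. Each edge gives two directed links, and $\mathcal L$ is the set of links. The link $e=(k,l)$ from $k$ to $l$ has an SNR $\rho_e\ge0$ and the output

$$d\mathbf z_e=\mathbf u_e\,dt+d\boldsymbol\beta_e .$$

The $\boldsymbol\beta_e$ are standard Wiener processes of any finite dimensions, independent of each other and of the plant and sensors. Both ends of a link observe its output, which is the usual feedback assumption.

Let $\mathcal F_U(t)$ be generated, up to time $t$, by the measurements of the nodes in $U$ and the outputs of the links with an end in $U$. Put $\mathcal F=\mathcal F_{\mathcal V}$. A *protocol* consists of

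- inputs $\mathbf u_{(k,l)}$ that are progressively measurable for $\mathcal F_{\{k\}}$, with locally bounded fourth moments;
- square-integrable estimates $\hat{\mathbf x}_i(t)$ that are $\mathcal F_{\{i\}}(t)$-measurable.

The link equations must have a strong solution, so $\mathcal F$ is also the filtration generated by all $\mathbf y_j$ and $\boldsymbol\beta_e$. The model and the graph are known when the protocol is designed.

**Definition 1.** A protocol is *admissible* if, for all links $e$, all $U\subseteq\mathcal V$ and all $t_0\le t$,

$$\operatorname{cov}\{\mathbf u_e(t)\mid\mathcal F_U(t)\vee\mathcal F(t_0)\}\preceq\rho_e\mathbf I .\tag{1}$$

Two families of protocols satisfy (1).

- **Linear protocols** with deterministic gains, of any order, with $\operatorname{cov}\{\mathbf u_e(t)\}\preceq\rho_e\mathbf I$. All signals are jointly Gaussian, so conditioning can only reduce the covariance.
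- **Amplitude-limited protocols**, with arbitrary nonlinear encoders and decoders and $\|\mathbf u_e(t)\|^2\le\rho_e$.

### 2.3 Optimal Centralized Filter

Let $\mathbf H_j=\mathbf R_j^{-1/2}\mathbf C_j$, $\mathbf G_j=\mathbf H_j^\top\mathbf H_j$ and $\mathbf G=\sum_j\mathbf G_j$. The Kalman–Bucy estimate $\hat{\mathbf x}(t)=\mathbb E\{\mathbf x(t)\mid\mathcal F(t)\}$ and its error covariance satisfy

$$d\hat{\mathbf x}=\mathbf A\hat{\mathbf x}\,dt+\sum_jd\mathbf n_j,\qquad\dot{\mathbf P}=\mathbf A\mathbf P+\mathbf P\mathbf A^\top+\mathbf W-\mathbf P\mathbf G\mathbf P,$$

where

$$d\mathbf n_j=\mathbf P\mathbf H_j^\top d\boldsymbol\nu_j,\qquad d\boldsymbol\nu_j=\mathbf R_j^{-1/2}d\mathbf y_j-\mathbf H_j\hat{\mathbf x}\,dt .$$

The innovations $\boldsymbol\nu_j$ and the noises $\boldsymbol\beta_e$ together form a standard $\mathcal F$-Wiener process. Thus the $\mathbf n_j$ are independent, with incremental covariances

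$$\mathbf S_j(t)=\mathbf P(t)\mathbf G_j(t)\mathbf P(t).$$

Let $\boldsymbol{\mathcal P}_i=\mathbb E\{(\mathbf x-\hat{\mathbf x}_i)(\mathbf x-\hat{\mathbf x}_i)^\top\}$ and $\boldsymbol\varepsilon_i=\hat{\mathbf x}-\hat{\mathbf x}_i$. By orthogonality, every protocol has

$$\boldsymbol{\mathcal P}_i(t)-\mathbf P(t)=\mathbb E\{\boldsymbol\varepsilon_i(t)\boldsymbol\varepsilon_i(t)^\top\}.\tag{2}$$

### 2.4 Assumptions

Let $\boldsymbol\Phi$ and $\boldsymbol\Psi$ be the transition matrices of $\mathbf A$ and $\mathbf A-\mathbf P\mathbf G$. The following hold for all $t\ge s\ge0$.

**Assumption 1.** The model matrices are continuous, with $\|\mathbf A(t)\|\le a$, $\|\mathbf W(t)\|\le\bar w$ and $\operatorname{tr}\mathbf G(t)\le\bar g$.

**Assumption 2.** $\|\mathbf P(t)\|\le\bar p$ and $\|\boldsymbol\Psi(t,s)\|\le\bar\psi\,\mathrm e^{-\lambda(t-s)}$, with $\lambda>0$.

**Assumption 3.** $\sum_j\|\mathbf G_j(t)-\mathbf G_j(s)\|\le L(t-s)$.

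Assumption 2 holds under uniform complete observability and controllability [1]. Assumption 3 follows from Assumption 3 of [4]. The plant may be unstable, and no single node needs to observe it.

Below, $c$ denotes constants that depend only on $n,a,\bar w,\bar g,\bar p,\bar\psi,\lambda,L$. They do not depend on $N$, the graph, the SNRs or time.

Put $\mathbf S_j(t,s)=\boldsymbol\Phi(t,s)\mathbf S_j(s)\boldsymbol\Phi(t,s)^\top$. Since $\sum_j\|\mathbf G_j\|\le\bar g$ and $\|\dot{\mathbf P}\|\le c$, for $0\le\sigma\le t$ we have

$$\sum_j\|\mathbf S_j(t,t-\sigma)\|\le c\,\mathrm e^{2a\sigma},\qquad\sum_j\|\mathbf S_j(t,t-\sigma)-\mathbf S_j(t)\|\le c\,\sigma\,\mathrm e^{2a\sigma}.\tag{3}$$

### 2.5 Auxiliary Results

Give each link an independent exponential length of rate $\rho_e$, infinite if $\rho_e=0$. Let $T_{ji}$ be the length of the shortest directed path from $j$ to $i$, and define

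$$\tau_{ji}=\mathbb E\,T_{ji},\qquad D=\max_{i,j}\tau_{ji}.$$

On a tree, $\tau_{ji}$ is the sum of $1/\rho_e$ along the path from $j$ to $i$. Let $\partial U$ be the set of links $(k,l)$ with $k\notin U$ and $l\in U$. The next lemma is standard.

**Lemma 1.** *Suppose $D<\infty$ and fix $i$. The sets $U(\sigma)=\{j:T_{ji}\le\sigma\}$ form a Markov chain that starts at $\{i\}$ and has generator*

$$(\mathcal Qg)_U=\sum_{e=(k,l)\in\partial U}\rho_e\,(g_{U+k}-g_U).$$

*Moreover, $\mathbb P\{T_{ji}>\sigma\}\le2\mathrm e^{-\sigma/(3D)}$.*

*Proof.* Start a timer on link $(k,l)$ when $l$ joins the set. Node $k$ joins when the first of its timers expires, so memorylessness gives the generator.

A chain restarted from a set containing $i$ reaches $j$ stochastically no later than one started from $\{i\}$. Hence $\mathbb P\{T_{ji}>\sigma\}$ is submultiplicative in $\sigma$. By Markov's inequality it is at most $1/2$ at $\sigma=2D$, so it is at most $2^{-\lfloor\sigma/(2D)\rfloor}\le2\mathrm e^{-\sigma/(3D)}$. ∎

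We also use the general filtering equation [15], [5, Theorem 8.1], applied conditionally on $\mathcal F(t_0)$.

**Lemma 2.** *On $[t_0,t]$, let $d\mathbf Y=\mathbf f\,ds+d\mathbf B$, where $\mathbf B$ is a standard $\mathcal F$-Wiener process and $\mathbf f$ is progressively measurable with bounded fourth moments. Let $M$ be a continuous $\mathcal F$-martingale with finite fourth moments and $d\langle M,\mathbf B\rangle=\mathbf b\,ds$, where $\mathbf b$ is deterministic and bounded. Let $\mathcal Y(s)$ be generated by $\mathcal F(t_0)$ and by $\mathbf Y$ up to time $s$. Then*

$$d\,\mathbb E\{M\mid\mathcal Y\}=\big(\mathbf b+\operatorname{cov}\{\mathbf f,M\mid\mathcal Y\}\big)^\top d\bar{\mathbf B},$$

*where $\bar{\mathbf B}$ is a standard $\mathcal Y$-Wiener process.*

## 3. Optimal Performance over Noisy Links

Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold. There are $c,D_0>0$, depending only on $n$ and the constants in those assumptions, such that the following hold whenever $D\le D_0$, for all nodes $i$ and all $t\ge1$.*

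1. *On every graph, every admissible protocol satisfies*
$$\boldsymbol{\mathcal P}_i(t)\succeq\mathbf P(t)+\sum_j\tau_{ji}\mathbf S_j(t)-cD^{3/2}\mathbf I .$$
2. *If $\mathcal G$ is a tree, the linear filter (8) is admissible and unbiased, uses $n$-dimensional signals, and satisfies*
$$\Big\|\boldsymbol{\mathcal P}_i(t)-\mathbf P(t)-\sum_j\tau_{ji}\mathbf S_j(t)\Big\|\le cD^{3/2}.$$

If all SNRs are multiplied by a large factor $\rho$, the sum scales as $\rho^{-1}$ and the remainder as $\rho^{-3/2}$. On a tree, one filter is therefore first-order optimal at every node and in every direction of the state space. No admissible nonlinear protocol and no larger message dimension improves the leading term.

We next let the designer divide a budget among the links. Fix node weights $\omega_i\ge0$ with sum one, and a probability measure $\pi$ on $[1,\infty)$. Define

$$J_i=\int\operatorname{tr}(\boldsymbol{\mathcal P}_i-\mathbf P)\,d\pi,\qquad\alpha_j=\int\operatorname{tr}\mathbf S_j\,d\pi .$$

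Let $J^\ast(\rho)$ be the infimum of $\sum_i\omega_iJ_i$ over all time-invariant allocations with $\sum_e\rho_e\le\rho$ and all admissible protocols.

For a directed link $e$ of a spanning tree $\mathcal T$, let $U_e$ be the set of nodes on its transmitting side. Put

$$\Gamma=\min_{\mathcal T}\sum_e\sqrt{\alpha(U_e)\,\omega(\mathcal V\setminus U_e)},$$

where the sum includes both directions of every edge of $\mathcal T$.

**Theorem 2.** *Let Assumptions 1–3 hold. On every connected graph,*

$$\frac{\Gamma^2}{1050}\le\liminf_{\rho\to\infty}\rho J^\ast(\rho)\le\limsup_{\rho\to\infty}\rho J^\ast(\rho)\le\Gamma^2 .$$

*If $\mathcal G$ is a tree, the limit exists and equals $\Gamma^2$.*

The quantity $\Gamma$ is a concave network cost of the kind introduced by Gilbert [16]. It is known that dividing a budget along fixed routes leads to such costs; see [17]. The content of Theorem 2 is that admissible protocols using all cycles of the graph gain at most a constant factor.

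**Corollary 1.** *Let Assumptions 1–3 hold, let all links have SNR $\bar\rho$, and let all degrees be at most $\Delta$, with $\Delta\ge2$. Put $\Lambda_i=\sum_j\alpha_j\operatorname{dist}(j,i)$, where distance is counted in hops. For a fixed network, as $\bar\rho\to\infty$, every admissible protocol has*

$$J_i\ge\frac{\Lambda_i}{\mathrm e\Delta\bar\rho}-O(\bar\rho^{-3/2}).$$

*The filter (8) on one suitable spanning tree has $J_i\le3\Lambda_i/\bar\rho+O(\bar\rho^{-3/2})$ for all $i$.*

**Remark 1.** Suppose both directions of each edge have the same SNR. The chain in Lemma 1 is then that of undirected first-passage percolation. By [18], $\tau_{ji}$ is at least the effective resistance between $j$ and $i$ for the conductances $\rho_e$. Item 1 thus also holds with effective resistances in place of the $\tau_{ji}$.

**Remark 2.** The lower bounds remain valid without feedback. The filter (8) uses feedback, and its gains are computed in advance from the whole model. Its total power on link $e$ is at most $n\rho_e$. It is not amplitude-limited, so for that family alone we prove only the lower bounds. Nonlinear protocols that obey an average power limit but violate (1), for example by sending rare strong bursts, are not covered.

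The following subsections prepare the proofs, which are completed in Section 3.6.

### 3.1 Error Dynamics for a Set of Nodes

Fix $t\ge1$, a window length $h\in(0,1]$ and a unit vector $\boldsymbol\xi$. Put $t_0=t-h$. We let the nodes of a set $U$ pool their data, and we also give them everything the network knew at time $t_0$. For $s\in[t_0,t]$, define

$$\mathcal Y_U(s)=\mathcal F_U(s)\vee\mathcal F(t_0),\qquad M(s)=\boldsymbol\xi^\top\boldsymbol\Phi(t,s)\hat{\mathbf x}(s),$$

$$M_U(s)=\mathbb E\{M(s)\mid\mathcal Y_U(s)\},\qquad g_U(s)=\mathbb E\,(M(s)-M_U(s))^2 .$$

**Lemma 3.** *For every admissible protocol and nonempty $U$, the function $g_U$ is absolutely continuous, $g_U(t_0)=0$, and almost everywhere*

$$\dot g_U(s)\ge\sum_{j\notin U}\boldsymbol\xi^\top\mathbf S_j(t,s)\boldsymbol\xi+(\mathcal Qg(s))_U-ch .\tag{4}$$

*Proof.* The process $M$ is an $\mathcal F$-martingale with

$$dM=\sum_j\mathbf b_j^\top d\boldsymbol\nu_j,\qquad\mathbf b_j(s)=\mathbf H_j(s)\mathbf P(s)\boldsymbol\Phi(t,s)^\top\boldsymbol\xi ,$$

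and $\|\mathbf b_j(s)\|^2=\boldsymbol\xi^\top\mathbf S_j(t,s)\boldsymbol\xi$. Since $M(t_0)$ is $\mathcal F(t_0)$-measurable, $g_U(t_0)=0$.

The set $U$ observes $\mathbf H_j\hat{\mathbf x}\,ds+d\boldsymbol\nu_j$ for $j\in U$, and $\mathbf u_e\,ds+d\boldsymbol\beta_e$ for the links with an end in $U$. Put

$$\boldsymbol\kappa=\operatorname{cov}\{\hat{\mathbf x},M\mid\mathcal Y_U\},\qquad\boldsymbol\gamma_e=\operatorname{cov}\{\mathbf u_e,M\mid\mathcal Y_U\}.$$

If the transmitter of $e$ lies in $U$, then $\mathbf u_e$ is $\mathcal Y_U$-measurable and $\boldsymbol\gamma_e=\mathbf 0$. Since $g_U=\mathbb EM^2-\mathbb EM_U^2$, Lemma 2 and the Itô isometry show that $g_U$ is absolutely continuous, with

$$\dot g_U=\sum_j\|\mathbf b_j\|^2-\sum_{j\in U}\mathbb E\|\mathbf b_j+\mathbf H_j\boldsymbol\kappa\|^2-\sum_{e\in\partial U}\mathbb E\|\boldsymbol\gamma_e\|^2 .\tag{5}$$

The term $\boldsymbol\kappa$ accounts for what $U$ learns about the other innovations by observing the plant. To bound it, let $\tilde{\mathbf x}=\hat{\mathbf x}(s)-\boldsymbol\Phi(s,t_0)\hat{\mathbf x}(t_0)$. This is a centered Gaussian vector whose covariance has norm at most $ch$, by (3). We have

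$$\boldsymbol\kappa=\operatorname{cov}\{\tilde{\mathbf x}\mid\mathcal Y_U\}\,\boldsymbol\Phi(t,s)^\top\boldsymbol\xi ,$$

so Jensen's inequality gives $\mathbb E\|\boldsymbol\kappa\|^2\le c\,\mathbb E\|\tilde{\mathbf x}\|^4\le ch^2$. Also, $\sum_j\|\mathbf H_j\boldsymbol\kappa\|^2\le\bar g\|\boldsymbol\kappa\|^2$ and $\sum_j\|\mathbf b_j\|^2\le c$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in U}\mathbb E\|\mathbf b_j+\mathbf H_j\boldsymbol\kappa\|^2\le\sum_{j\in U}\|\mathbf b_j\|^2+ch .\tag{6}$$

Now let $e=(k,l)\in\partial U$. Its input is measurable for $\mathcal Y_{U+k}\supseteq\mathcal Y_U$, so

$$\boldsymbol\gamma_e=\operatorname{cov}\{\mathbf u_e,M_{U+k}\mid\mathcal Y_U\}.$$

The conditional Cauchy–Schwarz inequality in each direction, together with (1), gives $\|\boldsymbol\gamma_e\|^2\le\rho_e\operatorname{var}\{M_{U+k}\mid\mathcal Y_U\}$. Hence

$$\mathbb E\|\boldsymbol\gamma_e\|^2\le\rho_e\,\mathbb E(M_{U+k}-M_U)^2=\rho_e\,(g_U-g_{U+k}).\tag{7}$$

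Substituting (6) and (7) in (5) proves (4). ∎

### 3.2 From Sets of Nodes to Passage Times

The operator in (4) is the generator from Lemma 1. We can therefore solve the inequalities by running that chain backward from time $t$.

**Lemma 4.** *For $D<\infty$, $t\ge1$ and $0<h\le1$, every admissible protocol satisfies*

$$\boldsymbol{\mathcal P}_i(t)-\mathbf P(t)\succeq\sum_j\mathbb E\{\min(T_{ji},h)\}\,\mathbf S_j(t)-ch^2\mathbf I .$$

*Proof.* For $\sigma\in[0,h]$, let

$$\phi(\sigma)=\sum_U\mathbb P\{U(\sigma)=U\}\,g_U(t-\sigma).$$

Then $\phi(0)=g_{\{i\}}(t)$ and $\phi(h)=0$. The forward equation of the chain and (4) give, almost everywhere,

$$\phi'(\sigma)\le-\sum_j\mathbb P\{T_{ji}>\sigma\}\,\boldsymbol\xi^\top\mathbf S_j(t,t-\sigma)\boldsymbol\xi+ch .$$

Integrating and using (3), we obtain

$$g_{\{i\}}(t)\ge\sum_j\mathbb E\{\min(T_{ji},h)\}\,\boldsymbol\xi^\top\mathbf S_j(t)\boldsymbol\xi-ch^2 .$$

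Finally, $M(t)=\boldsymbol\xi^\top\hat{\mathbf x}(t)$ and $\hat{\mathbf x}_i(t)$ is $\mathcal Y_{\{i\}}(t)$-measurable. Thus $\mathbb E(\boldsymbol\xi^\top\boldsymbol\varepsilon_i(t))^2\ge g_{\{i\}}(t)$, and the claim follows from (2). ∎

### 3.3 The Filter on a Tree

In this subsection and the next, $\mathcal G$ is a tree and all $\rho_e>0$. For each outgoing link $e=(k,l)$, node $k$ keeps a buffer $\mathbf q_e\in\mathbb R^n$. It holds the corrections that $k$ has not yet passed to $l$. Writing $f\to k$ for the links that enter $k$, the filter is

$$\begin{aligned}
d\boldsymbol\eta_k&=\mathbf P\mathbf C_k^\top\mathbf R_k^{-1}(d\mathbf y_k-\mathbf C_k\hat{\mathbf x}_k\,dt),\\
d\hat{\mathbf x}_k&=\mathbf A\hat{\mathbf x}_k\,dt+d\boldsymbol\eta_k+\sum_{f\to k}d\mathbf m_f,\\
d\mathbf q_e&=\mathbf A\mathbf q_e\,dt+d\boldsymbol\eta_k+\sum_{f\to k,\ f\ne(l,k)}d\mathbf m_f-d\mathbf m_e,\\
\mathbf u_e&=\sqrt{\rho_e}\,(\boldsymbol\Xi_e^{1/2})^\dagger\mathbf q_e,\qquad d\mathbf m_e=\sqrt{\rho_e}\,\boldsymbol\Xi_e^{1/2}\,d\mathbf z_e .
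\end{aligned}\tag{8}$$

It starts from $\hat{\mathbf x}_k(0)=\mathbf x_0$ and $\mathbf q_e(0)=\mathbf 0$. The deterministic matrices $\boldsymbol\Xi_e(t)\succeq\mathbf 0$ are defined below. Each node uses only its own measurement and the outputs of its own links.

In terms of the errors $\boldsymbol\varepsilon_k=\hat{\mathbf x}-\hat{\mathbf x}_k$,

$$d\boldsymbol\eta_k=d\mathbf n_k+\mathbf P\mathbf G_k\boldsymbol\varepsilon_k\,dt,\qquad d\boldsymbol\varepsilon_k=\mathbf A\boldsymbol\varepsilon_k\,dt+\sum_jd\mathbf n_j-d\boldsymbol\eta_k-\sum_{f\to k}d\mathbf m_f .\tag{9}$$

Stack all $\boldsymbol\varepsilon_k$ and $\mathbf q_e$ in a vector $\boldsymbol\zeta$. Equations (9) and the buffer equations take the form

$$d\boldsymbol\zeta=\mathbf F(t)\boldsymbol\zeta\,dt+\sum_j\mathbf E_j\,d\mathbf n_j+\sum_e\mathbf K_e\,(d\mathbf m_e-\rho_e\mathbf q_e\,dt),\qquad\boldsymbol\zeta(0)=\mathbf 0 .\tag{10}$$

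Here $\mathbf F$ is continuous, $\mathbf E_j$ and $\mathbf K_e$ are constant, and none of them depends on the $\boldsymbol\Xi_e$.

Define the *Poisson system* as (10) with

$$d\mathbf m_e=\mathbf q_e(t-)\,dX_e ,$$

where the $X_e$ are Poisson processes of rates $\rho_e$, independent of each other and of the $\mathbf n_j$. In this auxiliary system, a link delivers its entire buffer without noise at each tick of its clock. By Itô's formula, its second moment $\boldsymbol\Pi=\mathbb E\{\boldsymbol\zeta\boldsymbol\zeta^\top\}$ satisfies

$$\dot{\boldsymbol\Pi}=\mathbf F\boldsymbol\Pi+\boldsymbol\Pi\mathbf F^\top+\sum_j\mathbf E_j\mathbf S_j\mathbf E_j^\top+\sum_e\rho_e\mathbf K_e\boldsymbol\Xi_e\mathbf K_e^\top,\qquad\boldsymbol\Pi(0)=\mathbf 0,\tag{11}$$

where $\boldsymbol\Xi_e$ is the diagonal block of $\boldsymbol\Pi$ that corresponds to $\mathbf q_e$. This linear equation defines the gains in (8). They are continuous, and they are positive semidefinite because they are second moments.

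**Lemma 5.** *The filter (8) is admissible and unbiased. At each time, its vector $\boldsymbol\zeta$ has the same second moment as in the Poisson system.*

*Proof.* First solve (10) with

$$d\mathbf m_e=\rho_e\mathbf q_e\,dt+\sqrt{\rho_e}\,\boldsymbol\Xi_e^{1/2}d\boldsymbol\beta_e .\tag{12}$$

This linear equation has a unique strong solution, which is centered and Gaussian. Its second moment satisfies (11) with the $\boldsymbol\Xi_e$ regarded as given inputs. By uniqueness, that second moment is $\boldsymbol\Pi$.

In particular, $\operatorname{cov}\{\mathbf q_e\}=\boldsymbol\Xi_e$, so $\mathbf q_e(t)$ lies almost surely in the range of $\boldsymbol\Xi_e(t)$. With $\mathbf u_e$ as in (8), equation (12) therefore reads $d\mathbf m_e=\sqrt{\rho_e}\,\boldsymbol\Xi_e^{1/2}d\mathbf z_e$. We have thus solved (8).

Finally, $\operatorname{cov}\{\mathbf u_e\}$ is $\rho_e$ times an orthogonal projection. The protocol is linear, so it satisfies (1). ∎

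### 3.4 Covariance Analysis of the Filter

The difficulty here is that $\boldsymbol\eta_k$ is computed from the local estimate, so delivery errors feed back into the corrections. We show that this effect is of higher order, uniformly in time and in the size of the tree.

**Lemma 6.** *If $D_0$ is small enough and $D\le D_0$, then for all $i$ and $t\ge1$ the Poisson system satisfies*

$$\Big\|\mathbb E\{\boldsymbol\varepsilon_i(t)\boldsymbol\varepsilon_i(t)^\top\}-\sum_j\tau_{ji}\mathbf S_j(t)\Big\|\le cD^{3/2}.$$

*Proof.* Take $D_0\le1$ with $24aD_0\le1$. Lemma 1 then gives

$$\mathrm e^{2a\sigma}\,\mathbb P\{T_{ji}>\sigma\}\le2\mathrm e^{-\sigma/(4D)}.\tag{13}$$

*Step 1: a component common to all nodes.* Let $\mathcal L_i$ be the set of links that point toward $i$, and put $\mathbf r_i=\sum_{e\in\mathcal L_i}\mathbf q_e$. Each $k\ne i$ has exactly one outgoing link in $\mathcal L_i$. Its buffer is fed by $\boldsymbol\eta_k$ and by exactly those links of $\mathcal L_i$ that enter $k$. The sum of the buffer equations therefore telescopes:

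$$d\mathbf r_i=\mathbf A\mathbf r_i\,dt+\sum_{j\ne i}d\boldsymbol\eta_j-\sum_{f\to i}d\mathbf m_f .$$

By (9), the difference $\boldsymbol\delta=\boldsymbol\varepsilon_i-\mathbf r_i$ starts at zero and satisfies

$$\dot{\boldsymbol\delta}=\mathbf A\boldsymbol\delta-\mathbf P\sum_j\mathbf G_j\boldsymbol\varepsilon_j .$$

It is thus the same for every $i$. Substituting $\boldsymbol\varepsilon_j=\boldsymbol\delta+\mathbf r_j$ gives

$$\boldsymbol\delta(t)=-\int_0^t\boldsymbol\Psi(t,s)\mathbf P(s)\sum_j\mathbf G_j(s)\mathbf r_j(s)\,ds .\tag{14}$$

*Step 2: corrections in transit.* Let $\chi_{ji}(s,t)=0$ if the successive links of the path from $j$ to $i$ have ticks at increasing times in $(s,t]$, and let $\chi_{ji}(s,t)=1$ otherwise. Put $\chi_{ii}=0$. This variable depends only on the ticks in $(s,t]$, and its mean is $\mathbb P\{T_{ji}>t-s\}$.

Within $\mathcal L_i$, a tick moves the content of a buffer to the next buffer toward $i$, or removes it when it reaches $i$. Between ticks, all contents evolve under $\boldsymbol\Phi$. Hence

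$$\mathbf r_i(t)=\sum_j\int_0^t\chi_{ji}(s,t)\boldsymbol\Phi(t,s)\,d\boldsymbol\eta_j(s),$$

where the integrals are taken conditionally on the clocks. By (9), $\mathbf r_i=\mathbf r_i^0+\mathbf r_i^1$, with

$$\mathbf r_i^0(t)=\sum_j\int_0^t\chi_{ji}(s,t)\boldsymbol\Phi(t,s)\,d\mathbf n_j(s),$$

$$\mathbf r_i^1(t)=\sum_j\int_0^t\chi_{ji}(s,t)\boldsymbol\Phi(t,s)\mathbf P(s)\mathbf G_j(s)\boldsymbol\varepsilon_j(s)\,ds .$$

Split $\boldsymbol\delta=\boldsymbol\delta^0+\boldsymbol\delta^1$ accordingly in (14).

*Step 3: the leading term.* The clocks are independent of the $\mathbf n_j$, so

$$\mathbb E\{\mathbf r_i^0(t)\mathbf r_i^0(t)^\top\}=\sum_j\int_0^t\mathbb P\{T_{ji}>\sigma\}\,\mathbf S_j(t,t-\sigma)\,d\sigma .$$

By (3) and (13), $\|\mathbf r_i^0(t)\|_2\le c\sqrt D$ for all $t\ge0$. For $t\ge1$, the same bounds give

$$\Big\|\mathbb E\{\mathbf r_i^0\mathbf r_i^{0\top}\}-\sum_j\tau_{ji}\mathbf S_j(t)\Big\|\le c\int_0^\infty\sigma\,\mathrm e^{-\sigma/(4D)}d\sigma+c\int_1^\infty\mathrm e^{-\sigma/(4D)}d\sigma\le cD^2 .\tag{15}$$

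*Step 4: averaging.* For $s\le s'$ and any nodes $j,l$,

$$\mathbb E\{\mathbf r_j^0(s)\mathbf r_l^0(s')^\top\}=\sum_k\int_0^s\mathbb E\{\chi_{kj}(\sigma,s)\chi_{kl}(\sigma,s')\}\,\boldsymbol\Phi(s,\sigma)\mathbf S_k(\sigma)\boldsymbol\Phi(s',\sigma)^\top d\sigma .$$

Bound the first indicator by one and apply (13) to the second. The norm of this matrix is then at most $cD\,\mathrm e^{-(s'-s)/(4D)}$. Using (14), Assumption 2 and $\sum_j\|\mathbf G_j\|\le\bar g$, we obtain

$$\|\boldsymbol\delta^0(t)\|_2^2\le cD\int_0^t\!\!\int_0^t\mathrm e^{-\lambda(t-s)}\,\mathrm e^{-\lambda(t-s')}\,\mathrm e^{-|s-s'|/(4D)}\,ds\,ds'\le cD^2 .$$

*Step 5: closing the loop.* Let $\bar\varepsilon(t)=\sup_{s\le t}\max_j\|\boldsymbol\varepsilon_j(s)\|_2$, which is finite by (11). The variable $\chi_{ji}(s,t)$ is independent of $\boldsymbol\varepsilon_j(s)$. Minkowski's inequality and the square root of (13) give

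$$\|\mathbf r_i^1(t)\|_2\le cD\,\bar\varepsilon(t).$$

By (14), also $\|\boldsymbol\delta^1(t)\|_2\le cD\,\bar\varepsilon(t)$. Since $\boldsymbol\varepsilon_i=\mathbf r_i^0+\mathbf r_i^1+\boldsymbol\delta^0+\boldsymbol\delta^1$,

$$\|\boldsymbol\varepsilon_i(t)-\mathbf r_i^0(t)\|_2\le cD\,(1+\bar\varepsilon(t)).$$

It follows that $\bar\varepsilon(t)\le c\sqrt D+cD\,\bar\varepsilon(t)$. After reducing $D_0$, this gives $\bar\varepsilon(t)\le c\sqrt D$, and then $\|\boldsymbol\varepsilon_i(t)-\mathbf r_i^0(t)\|_2\le cD$ for all $t$.

The second moments of $\boldsymbol\varepsilon_i$ and $\mathbf r_i^0$ therefore differ in norm by at most

$$2\|\mathbf r_i^0\|_2\|\boldsymbol\varepsilon_i-\mathbf r_i^0\|_2+\|\boldsymbol\varepsilon_i-\mathbf r_i^0\|_2^2\le cD^{3/2}.$$

Together with (15), this proves the lemma. ∎

### 3.5 Choice of the Link SNRs

It remains to compare passage times on a general graph with the cost of a spanning tree. A direct use of the Cauchy–Schwarz inequality fails, because the reciprocal of an exponential length has infinite mean. We use the second shortest edge at each node instead.

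**Lemma 7.** *For any connected graph and positive rates with $\sum_e\rho_e\le\rho$,*

$$\Gamma^2\le1050\,\rho\,\Theta,\qquad\text{where }\Theta=\sum_{i,j}\omega_i\alpha_j\tau_{ji}.$$

*On a tree, $\Gamma^2\le\rho\,\Theta$.*

*Proof.* On a tree,

$$\Theta=\sum_e\frac{\alpha(U_e)\,\omega(\mathcal V\setminus U_e)}{\rho_e},\tag{16}$$

and the last claim is the Cauchy–Schwarz inequality.

In general, the case $\alpha=0$ is trivial, and by homogeneity we may assume $\alpha(\mathcal V)=1$. Give each undirected edge the smaller of its two link lengths. These edge lengths are independent and exponential. Let $T'_{ji}\le T_{ji}$ be the resulting distances. Their means $\tau'_{ji}$ are symmetric and satisfy the triangle inequality.

Choose a root $o$ that minimizes $\sum_j\alpha_j\tau'_{jo}$. This minimum is at most $\Theta$, and

$$\sum_i\omega_i\tau'_{io}\le\sum_{i,j}\omega_i\alpha_j(\tau'_{ij}+\tau'_{jo})\le2\Theta .$$

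With $\mu=\alpha+\omega$ and $Z=\sum_v\mu_vT'_{vo}$, we thus have $\mathbb EZ\le3\Theta$.

Consider the random tree of shortest paths to $o$. For $v\ne o$, let $\ell_v$ be the length of the edge to its parent, and let $m_v$ be the $\mu$-mass of its subtree $V_v$. Then $Z=\sum_{v\ne o}m_v\ell_v$. The two directions of that edge contribute at most $\sqrt{\alpha(V_v)}+\sqrt{\omega(V_v)}\le\sqrt{2m_v}$ to the cost defining $\Gamma$. Hence

$$\Gamma\le\sqrt2\,Y,\qquad Y=\sum_{v\ne o}\sqrt{m_v}.$$

Let $\mathcal H$ be the set of nodes $v\ne o$ that have a child $v'$ with $m_{v'}>m_v/2$. For every other $v\ne o$, the identity $m_v=\mu_v+\sum_{v'}m_{v'}$, summed over the children $v'$, gives

$$\sqrt{m_v}\le\sqrt{\mu_v}+\frac1{\sqrt2}\sum_{v'}\sqrt{m_{v'}} .$$

Summing over $v$,

$$\Big(1-\frac1{\sqrt2}\Big)Y\le\sum_{v\ne o}\sqrt{\mu_v}+\sum_{v\in\mathcal H}\sqrt{m_v}.\tag{17}$$

Let $\varrho_v$ be the total rate of the links with an end at $v$, so that $\sum_v\varrho_v\le2\rho$. The shortest edge at $v$ has mean length $1/\varrho_v$, so $\tau'_{vo}\ge1/\varrho_v$ for $v\ne o$. Therefore

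$$\sum_{v\ne o}\sqrt{\mu_v}\le\Big(\sum_v\varrho_v\Big)^{1/2}\Big(\sum_{v\ne o}\frac{\mu_v}{\varrho_v}\Big)^{1/2}\le\sqrt{2\rho\,\mathbb EZ}.$$

For the other sum in (17), let $\theta_v$ be the second smallest edge length at $v$, with $\theta_v=\infty$ if $v$ has degree one. Realize the edge lengths as the first points of independent Poisson processes. Then $\theta_v$ is at least the second point of the superposition of the processes at $v$. That point has density $\varrho_v^2\sigma\,\mathrm e^{-\varrho_v\sigma}$, so

$$\mathbb E\{1/\theta_v\}\le\varrho_v .$$

If $v\in\mathcal H$ has the child $v'$ with $m_{v'}>m_v/2$, then $\theta_v\le\max(\ell_v,\ell_{v'})$. Hence $m_v\theta_v\le m_v\ell_v+2m_{v'}\ell_{v'}$, and $\sum_{v\in\mathcal H}m_v\theta_v\le3Z$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{v\in\mathcal H}\sqrt{m_v}\le(3\,\mathbb EZ)^{1/2}\Big(\sum_v\mathbb E\{1/\theta_v\}\Big)^{1/2}\le\sqrt{6\rho\,\mathbb EZ}.$$

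Taking expectations in (17), we conclude that

$$\Gamma^2\le2(\mathbb EY)^2\le\frac{6(\sqrt2+\sqrt6)^2}{(1-1/\sqrt2)^2}\,\rho\,\Theta\le1050\,\rho\,\Theta .\qquad∎$$

### 3.6 Proofs of the Main Results

*Proof of Theorem 1.* Take $D_0\le1$ as in Lemma 6. For item 1, apply Lemma 4 with $h=D^{3/4}$. By Lemma 1,

$$0\le\tau_{ji}-\mathbb E\min(T_{ji},h)\le6D\,\mathrm e^{-h/(3D)}\le cD^{3/2}.$$

Since $\sum_j\|\mathbf S_j\|\le c$ and $h^2=D^{3/2}$, item 1 follows. Item 2 follows from Lemmas 5 and 6 and identity (2). ∎

*Proof of Theorem 2.* Fix $\epsilon>0$. For the lower bound, take any allocation with total at most $\rho$ and any admissible protocol. Increase each SNR by $\epsilon\rho/|\mathcal L|$. The protocol remains admissible, and now $D\le N|\mathcal L|/(\epsilon\rho)$. Theorem 1 and Lemma 7 give

$$\sum_i\omega_iJ_i\ge\frac{\Gamma^2}{1050(1+\epsilon)\rho}-O(\rho^{-3/2}),$$

uniformly over allocations and protocols. On a tree, 1050 is replaced by 1.

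For the upper bound, take a spanning tree that attains $\Gamma$. Divide the budget among its links in proportion to $\sqrt{\alpha(U_e)\omega(\mathcal V\setminus U_e)}+\epsilon$, and run (8) on it. Then $D=O(1/\rho)$. Theorem 1 and (16) give

$$\sum_i\omega_iJ_i\le\frac{\Gamma(\Gamma+2N\epsilon)}{\rho}+O(\rho^{-3/2}).$$

Let $\rho\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Corollary 1.* Let $j\ne i$ and $\theta=(\mathrm e\Delta-1)\bar\rho$. There are at most $\Delta^{k-1}$ paths with $k$ links from $j$ to $i$. Hence

$$\mathbb E\,\mathrm e^{-\theta T_{ji}}\le\sum_{k\ge\operatorname{dist}(j,i)}\Delta^{k-1}\Big(\frac{\bar\rho}{\bar\rho+\theta}\Big)^k\le\mathrm e^{-\operatorname{dist}(j,i)}.$$

Jensen's inequality gives $\tau_{ji}\ge\operatorname{dist}(j,i)/(\mathrm e\Delta\bar\rho)$, and item 1 of Theorem 1 gives the lower bound.

For the upper bound, use a tree of shortest paths, in hops, from a node $o$ that minimizes $\Lambda_o$. The distance from $j$ to $i$ in this tree is at most

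$$\operatorname{dist}(j,o)+\operatorname{dist}(o,i)\le2\operatorname{dist}(j,o)+\operatorname{dist}(j,i).$$

Its $\alpha$-weighted sum over $j$ is at most $2\Lambda_o+\Lambda_i\le3\Lambda_i$. Now apply item 2 of Theorem 1. ∎

## 4. Example

We apply the results to the question of network size. Consider $N$ identical sensors, so that $\mathbf S_j=\mathbf P\mathbf G\mathbf P/N$.

On a line with SNR $\bar\rho$ on every link, Theorem 1 shows that the best admissible covariance at an end node is

$$\mathbf P+\frac{N-1}{2\bar\rho}\,\mathbf P\mathbf G\mathbf P+O\big((N/\bar\rho)^{3/2}\big)$$

when $N/\bar\rho$ is small. The implied constant does not depend on $N$.

Now let $\mathcal G$ be the lattice $\{0,\dots,K-1\}^d$, with $K\ge2$ and $N=K^d$. Take $\omega_i=1/N$, and suppose $\bar\alpha=\int\operatorname{tr}(\mathbf P\mathbf G\mathbf P)\,d\pi>0$. Let $\bar\rho$ be the mean SNR per link.

**Corollary 2.** *Let Assumptions 1–3 hold. As $\bar\rho\to\infty$ with the network fixed, the least value of $\sum_i\omega_iJ_i$ over admissible protocols is $\bar\alpha/\bar\rho$ times the entry below, up to factors depending only on $d$.*

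| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Equal SNRs | $N$ | $N^{1/2}$ | $N^{1/d}$ |
| Best allocation | $N$ | $\log^2N$ | $1$ |

The first row follows from Corollary 1, since the mean distance is of order $K$. The second follows from Theorem 2 and the estimate of $\Gamma$ in the Appendix. Thus, with well-allocated links, the leading coefficient of the loss stays bounded as the network grows in three or more dimensions. In the plane, no admissible protocol avoids a factor $\log^2N$.

## 5. Conclusions

For admissible protocols over Gaussian links with feedback, mean first-passage times bound the high-SNR gap to the centralized Kalman–Bucy filter from below on every graph. On trees the bound is exact to first order, and one linear filter attains it at all nodes, uniformly in time. On general graphs, that filter is optimal within a universal factor under a total SNR budget, and within a factor proportional to the maximum degree when the SNRs are equal. The exact coefficient on graphs with cycles is not determined here, nor is the optimum without feedback.

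## Appendix

We estimate $\Gamma$ for the lattice of Section 4. Here $\asymp$ and $O(\cdot)$ hide factors that depend only on $d$. For an undirected edge $f$ of a spanning tree, let $k_f$ be the size of the smaller component left by its removal. Put

$$Y_N=\min_{\mathcal T}\sum_f\sqrt{k_f}.$$

Since $N/2\le N-k_f\le N$, we have $\Gamma^2\asymp\bar\alpha Y_N^2/N$. The total budget is $\rho\asymp N\bar\rho$, so

$$\Gamma^2/\rho\asymp(\bar\alpha/\bar\rho)\,(Y_N/N)^2 .$$

It remains to show that $Y_N$ is of order $N^{3/2}$ for $d=1$, $N\log N$ for $d=2$, and $N$ for $d\ge3$. Such estimates are familiar from optimal channel networks [19], and we include a proof for completeness. For $d=1$ there is only one tree, and the claim is immediate.

*Upper bound.* Place a unit mass at each node. At stage $k=1,\dots,\lceil\log_2K\rceil$, move the mass at each point of $2^{k-1}\mathbb Z^d$ along a monotone path to the point of $2^k\mathbb Z^d$ obtained by rounding down. This stage uses $O(N2^{-kd})$ paths of length $O(2^k)$, each carrying mass at most $2^{kd}$. The square root is subadditive, so the resulting flow $\varphi$ to the origin has

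$$\sum_f\sqrt{\varphi_f}=O\Big(N\sum_k2^{k(1-d/2)}\Big).$$

This is $O(N\log N)$ for $d=2$ and $O(N)$ for $d\ge3$.

The cost is concave on the polytope of flows that carry these masses along edges directed toward the origin. Its minimum is therefore attained at an extreme point. The support of an extreme point contains no undirected cycle, so it is a spanning tree. On that tree $\varphi_f\ge k_f$, which proves the upper bounds.

*Lower bound.* We always have $Y_N\ge N-1$, which settles $d\ge3$, as well as bounded $K$. Let $d=2$ and root a given spanning tree at a centroid. Then $k_f$ is the number of nodes whose path to the root uses $f$.

For a power of two $b\le K/6$, there are at least $N/(48b^2)$ disjoint squares of side $3b$ that avoid the root. In each one, the paths from the central $b^2$ nodes cross $b$ disjoint edge cuts, namely the boundaries of the concentric squares of sides $b,b+2,\dots,3b-2$. On each cut $\sum_fk_f\ge b^2$, so $\sum_f\min(k_f/b,b)\ge b$ there. Summing over cuts and squares gives

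$$\sum_f\min(k_f/b,b)\ge N/48 .$$

Finally, the sum of $\min(k/b,b)$ over all powers of two $b$ is at most $4\sqrt k$. Summing the last display over $b\le K/6$ shows that $Y_N$ is at least of order $N\log N$. ∎
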